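# The Price of Sharing: Generation Orders as Competitors for One Softmax

Claude

*Autonomous unpublished manuscript*

## Abstract

An any-order model, such as a masked diffusion model, can lose to a fixed-order model for two reasons. Some orders may be hard, or orders that are easy one at a time may be hard to serve together. Existing separations address the first reason. We isolate the second, the *price of sharing*, in the shared-softmax model used to analyze OrderGPT, and determine its worst case asymptotically. For $D$ variables over $V$ symbols, an any-order head with $e^{\beta D}$ features loses $(g+o(1))\log V$ nats per variable in the worst case, relative to two-feature heads fitted to each order separately. Here $g\in[0,1]$ solves
$$g\log g-(1+g)\log\tfrac{1+g}{2}=\beta,\qquad 0\le\beta\le\log2 .$$
The lower bound uses distributions on which all $D!$ orders attain the entropy with two features. Thus every order can be optimal while every any-order head of subexponential width has nearly the loss of uniform guessing. The worst-case loss becomes negligible relative to $\log V$ only at width $2^{(1+o(1))D}$.

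## 1 Introduction

An autoregressive model with a fixed generation order solves $D$ conditional prediction problems. An any-order model (Uria et al., 2014) uses one network for all $D2^{D-1}$ pairs of a target and a revealed set. Masked diffusion is trained with an equivalent objective (Ou et al., 2025). Both kinds of model reach the entropy at unlimited capacity, but they can differ at finite capacity.

Yang et al. (2026) motivate OrderGPT by arguing that any-order training divides a model's capacity among many factorizations. They prove a gap for a softmax output layer shared by all predictions. Their proof exhibits hard orders, however, and its bound would hold even if every order had its own model. It therefore measures the benefit of choosing an order well. The cost of dividing capacity remains unmeasured.

Their experiments give a reason to separate the two effects. On CENSUS, the test losses in units of $10^{-3}$ are 332.665 for any-order training, 325.983 for one arbitrary fixed order, and 325.488 for the learned order. About 93% of the improvement is obtained simply by committing to an order. On text, the choice of order accounts for most of the improvement.

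This suggests a question: *if every generation order is easy, how much can it cost to serve all of them with one output layer?*

We answer it with matching upper and lower bounds. The upper bound comes from a predictor that ignores a suitable $g$-fraction of the sequence, which lets many revealed sets reuse the same features. Our main result is that no method does better in the worst case. The proof constructs linear codes whose conditionals are simple for each order, but which no low-dimensional space of logits can follow as the order varies.

## 2 Preliminaries

**Shared output class.** We use the model of Yang et al. (2026, Appendix A.1). Let $P$ be a distribution on $[V]^D$, with $V,D\ge2$. At step $t$ of an order $\pi$, the history $y_{\pi,t}$ consists of the target ID $\pi_t$ and the ordered prefix, including IDs and values. A predictor of *width* $C$ has the form
$$q(a\mid y)=\operatorname{softmax}\bigl(U\phi(y)+b\bigr)_a,\qquad U\in\mathbb R^{V\times C},\quad b\in\mathbb R^V .$$
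The map $\phi$ into $\mathbb R^C$ is arbitrary. No bound is placed on computation, precision or the size of the logits.

**Fixed-order and any-order risk.** Write $R(q,\pi)=-\frac1D\sum_t\mathbb E_P\log q(X_{\pi_t}\mid y_{\pi,t})$. With infima over width-$C$ predictors and $\mathbb E_\pi$ over uniform orders, define
$$R^\star_C(P,\pi)=\inf_qR(q,\pi),\qquad R^\star_{\mathrm{AO},C}(P)=\inf_q\mathbb E_\pi R(q,\pi).$$
Both lie between $H(P)/D$ and $\log V$.

**Selecting an order and sharing a head.** Suppressing $P$, the advantage of the best fixed order is a sum of two nonnegative terms:
$$R^\star_{\mathrm{AO},C}-\min_\pi R^\star_C(\pi)=\underbrace{\mathbb E_\pi R^\star_C(\pi)-\min_\pi R^\star_C(\pi)}_{\text{selection}}+\underbrace{R^\star_{\mathrm{AO},C}-\mathbb E_\pi R^\star_C(\pi)}_{\text{sharing}}.$$
The closest earlier result is Theorem A.1 of Yang et al. (2026). For certain Markov chains and $2\le C\le V-2$, its proof bounds the selection term below by $\ell_C/(D^2(D-1))$, with an unquantified $\ell_C>0$. The hard infilling problems of Kim et al. (2025) also concern individual conditionals. In our examples the selection term is zero.

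## 3 Easy Orders Compete for Shared Features

### 3.1 The Tradeoff between Width and Loss

We compare one head of width $C$ with separately fitted heads of width two:
$$G(D,C)=\sup_{V,P}\frac{R^\star_{\mathrm{AO},C}(P)-\mathbb E_\pi R_2^\star(P,\pi)}{\log V}.$$
The answer involves the function
$$\gamma(g)=g\log g-(1+g)\log\frac{1+g}2 ,$$
which decreases strictly from $\gamma(0)=\log2$ to $\gamma(1)=0$.

**Proposition 1 (Informal).** *At width $C=e^{(\beta+o(1))D}$, the quantity $G(D,C)$ converges to $\gamma^{-1}(\beta)$ for $0\le\beta\le\log2$, and to zero for larger $\beta$. The limit is approached by distributions on which every order has optimal two-feature risk $H(P)/D$.*

Theorem A.3 gives the precise statement, which also holds for strictly positive distributions. Table 1 lists points on the curve. Since $\gamma(g)\sim(1-g)^2/4$ near $g=1$, a head of width $e^{\beta D}$ with small $\beta$ recovers only about a $2\sqrt\beta$ fraction of $\log V$ in the worst case.

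**Table 1.** The width at which the worst-case loss is $g\log V$ per variable, as $D\to\infty$.

| $g$ | 1 | 0.9 | 0.5 | 0.25 | 0.1 | 0 |
|---|---|---|---|---|---|---|
| $(\log_2C)/D$ | 0 | 0.004 | 0.123 | 0.348 | 0.617 | 1 |

### 3.2 Delayed Prediction Attains the Curve

For each target and prefix length $s$, store heads for a random list of sets of size about $s-gD$. Given a revealed set, use a stored subset of it and ignore the other revealed variables. A list of roughly $e^{\gamma(g)D}$ sets usually contains such a subset.

On average, this predictor performs as a fixed-order predictor did $gD$ steps earlier. The sum of its losses is therefore shifted by $gD$ terms, each at most $\log V$. Appendix A.2 gives a bound for every finite $D$ and every baseline width.

### 3.3 Linear Codes Make the Curve Tight

For a uniform word of a linear code, each conditional is uniform on a coset. A fixed order meets one coset partition per position, and two features can select a block of a partition. An any-order model meets exponentially many partitions.

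We construct a code of rate about $(1-g)/2$ for which a shared head gains almost nothing during the first $(1+g)D/2$ steps. The argument has two parts. First, a softmax head gains little if bounded functions of the target keep nearly the same mean after conditioning on the history (Appendix A.4). Second, our code has this property with the optimal error exponent (Appendices A.5 and A.6). A direct Fourier estimate for the second part would give only the width exponent $\gamma(g)/2$. Applying a tensor construction twice provides the extra structure needed to reach $\gamma(g)$.

## 4 Smaller Vocabularies and Exact Representation

In the construction above, $\log V$ is polynomial in $D$, and the fixed-order risks are approached as the logits grow. Two simpler examples show that a sharing gap requires neither feature.

**Proposition 2 (Informal).**

1. *With $D=\Theta(\log V)$, every order can have optimal two-feature risk at most $\varepsilon\log V$, while every any-order head of width $V^{c(\varepsilon)}$ has risk at least $(1-2\varepsilon)\log V$.*
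2. *A strictly positive distribution can be represented exactly, with two features and finite logits, in every order, while any-order representation needs at least $2^{D-1}$ features.*

Appendix A.8 proves both claims.

## 5 Discussion

Committing to an order can be valuable even when all orders are equally good. In the shared-softmax model, this value can be almost the whole of $\log V$ per variable. A fixed random order is accordingly the appropriate control for separating the benefit of learning an order from that of fixing one.

The lower bounds apply to each target and prefix length separately, so a different output matrix for each position does not avoid them. An output matrix that depends on the whole revealed set removes the sharing term.

Our results are worst-case and asymptotic. The examples are algebraic, and we do not claim that they explain the CENSUS measurements. The risk is the order-averaged training objective, which differs from the likelihood obtained by marginalizing over orders. We leave open the sharp tradeoff when $\log V=O(D)$, and the corresponding question for mixtures of softmaxes.

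## References

- I. Duursma, X. Li and H.-P. Wang (2020). Multilinear algebra for distributed storage. arXiv:2006.08911.
- M. Elyasi and S. Mohajer (2016). Determinant coding: a novel framework for exact-repair regenerating codes. *IEEE Trans. Inf. Theory*.
- J. Forster (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*.
- O.-E. Ganea, S. Gelly, G. Bécigneul and A. Severyn (2019). Breaking the softmax bottleneck via learnable monotonic pointwise non-linearities. arXiv:1902.08077.
- J. Kim, K. Shah, V. Kontonis, S. Kakade and S. Chen (2025). Train for the worst, plan for the best: understanding token ordering in masked diffusions. *ICML*.
- D. Kleitman and K. Winston (1982). On the number of graphs without 4-cycles. *Discrete Math.*
- D. Lewis (1978). Finite dimensional subspaces of $L_p$. *Studia Math.*
- Yu. Malykhin (2024). Widths and rigidity. *Sbornik: Mathematics*.
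- J. Ou et al. (2025). Your absorbing discrete diffusion secretly models the conditional distributions of clean data. *ICLR*.
- R. Raz and P. McKenzie (1999). Separation of the monotone NC hierarchy. *Combinatorica*.
- L. Shi, G. Li, H. Zhang, Y. Jia and Q. Qu (2026). Raster or random? Let the data decide. arXiv:2612.26031.
- A. Shih, D. Sadigh and S. Ermon (2022). Training and inference on any-order autoregressive models the right way. arXiv:2205.13554.
- B. Uria, I. Murray and H. Larochelle (2014). A deep and tractable density estimator. *ICML*.
- C. Yang, Y. Lyu and T. Hu (2026). OrderGPT: generation order as a learnable modeling choice. arXiv:2610.25949.
- Z. Yang, Z. Dai, R. Salakhutdinov and W. Cohen (2018). Breaking the softmax bottleneck: a high-rank RNN language model. *ICLR*.
- N. Zucchet, H. D. Lee and S. Linderman (2026). Language models suffer from a curse of ambiguity. arXiv:2608.15448.
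- D. Zuckerman (1997). Randomness-optimal oblivious sampling. *Random Structures & Algorithms*.

---

# Supplementary Material

## A Theoretical Analysis and Complete Proofs

We prove the upper bound first, then develop the lower bound and combine the two. Logarithms are natural, and $n=D-1$ throughout.

### A.1 Setup and entropy inequalities

At a step with target $i$ and revealed set $S$, call $M=[D]\setminus(S\cup\{i\})$ the *masked set*. Under a uniform order, given the step and the target, $M$ is a uniform subset of $[D]\setminus\{i\}$ of a fixed size.

Let $\Omega$ be a finite vector space over a prime field. Means and norms of real functions on $\Omega$ refer to the uniform probability measure. For a subspace $W$, let $\Pi_Wf$ be the average of $f$ on each coset of $W$. For a nonnegative function or random variable $f$, put
$$\operatorname{Ent}(f)=\mathbb E f\log f-\mathbb Ef\log\mathbb Ef.$$
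If $Z$ has density $f/\mathbb Ef$ on $\Omega$, then
$$\operatorname{Ent}(\Pi_Wf)=\mathbb Ef\cdot\bigl(\log|\Omega/W|-H(Z\bmod W)\bigr).$$
This quantity decreases as $W$ grows and vanishes at $W=\Omega$. It is homogeneous and convex in $f$, hence subadditive. For subspaces $W$ and $B$,
$$\operatorname{Ent}(\Pi_Wf)+\operatorname{Ent}(\Pi_Bf)\le\operatorname{Ent}(\Pi_{W\cap B}f)+\operatorname{Ent}(\Pi_{W+B}f).\tag{A.1}$$
Indeed, the pair $(Z\bmod W,\ Z\bmod B)$ is equivalent to $Z\bmod(W\cap B)$, and each member determines $Z\bmod(W+B)$. Apply submodularity of Shannon entropy and $|W||B|=|W\cap B||W+B|$.

For a random subspace $W\subseteq\Omega$, define
$$\sigma(W)=\max_{\xi\in\Omega^*\setminus\{0\}}\Pr(\xi\text{ vanishes on }W),$$
with $\sigma=0$ when $\Omega=0$.

**Lemma A.1 (Fourier bound).** *For $f\ge0$, we have $\mathbb E_W\operatorname{Ent}(\Pi_Wf)\le\sigma(W)\|f\|_\infty$.*

**Proof.** Assume $f\neq0$. The inequality $\log x\le x-1$ gives $\operatorname{Ent}(\Pi_Wf)\le\operatorname{Var}(\Pi_Wf)/\mathbb Ef$. The operator $\Pi_W$ keeps exactly the Fourier coefficients indexed by functionals vanishing on $W$. By Parseval's identity, the expected variance is at most $\sigma(W)\mathbb Ef^2\le\sigma(W)\|f\|_\infty\mathbb Ef$. ∎

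### A.2 An upper bound by delayed prediction

**Theorem A.1 (combining fixed-order heads).** *For every $P$, $C_0\ge1$ and $g\in[0,1]$, and every $C\ge2D^4(C_0+1)e^{\gamma(g)D}$,*
$$R^\star_{\mathrm{AO},C}(P)\le\mathbb E_\pi R^\star_{C_0}(P,\pi)+\Bigl(g+\frac2D\Bigr)\log V.$$

**Proof.** Let $\lambda(i,S)$ be the infimum loss for predicting $X_i$ from $X_S$ with a width-$C_0$ head fitted to this pair alone. Let $\bar\lambda_s$ be its average over pairs with $|S|=s$. Then
$$\mathbb E_\pi R^\star_{C_0}(P,\pi)\ge\frac1D\sum_{s=0}^n\bar\lambda_s.$$

Put $d=\lceil gn\rceil$. For $d\le s\le n$, a uniform $(s-d)$-subset of an $n$-set lies in a given $s$-subset with probability
$$p_s=\frac{\binom sd}{\binom n{s-d}}=\frac{\binom{n+d}d}{\binom{n+d}s}\ge2^{-(n+d)}\binom{n+d}d\ge\frac{e^{-n\gamma(d/n)}}{n+d+1}\ge\frac{e^{-\gamma(g)D}}{2D}.\tag{A.2}$$
The middle inequality is the standard entropy bound on a binomial coefficient.

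For each target $i$ and each $s\ge d$, draw a list of $N=\lceil2D(\log D)e^{\gamma(g)D}\rceil$ independent uniform $(s-d)$-subsets of $[D]\setminus\{i\}$. At a revealed set $S$ of size $s$, use the head for $(i,J)$, where $J$ is the first listed subset of $S$. Predict uniformly if there is none, or if $s<d$.

The search fails with probability at most $1/D$. Averaging over $S$ and the lists, the selected $J$ is uniform conditional on success, by symmetry. Some choice of lists therefore has infimum risk at most
$$\frac1D\sum_{s=0}^{n-d}\bar\lambda_s+\frac{d+1}D\log V.$$
Here $d+1\le gD+2$, and all $\bar\lambda_s$ are nonnegative.

To implement the predictor, concatenate the matrices and bias vectors of the stored heads as columns, and use zero bias. The map $\phi$ activates one block, or none for a uniform prediction. The width is at most $D^2N(C_0+1)\le2D^4(C_0+1)e^{\gamma(g)D}$. ∎

### A.3 Linear codes are easy in every order

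A *code* is a subspace $L\subseteq F=F_1\oplus\dots\oplus F_D$, where each $F_i$ is a copy of a symbol space $\Omega$. Its rate is $\rho(L)=\dim L/\dim F$. Let $Z$ be uniform on $L$, and let $P_L$ be the law of the position-tagged tokens $X_i=(i,Z_i)$. Thus
$$V=D|\Omega|,\qquad H(P_L)/D=\rho(L)\log|\Omega|.$$
Given a history with target $i$ and masked set $M$, the symbol $Z_i$ is uniform on a coset of
$$W_{i,M}(L)=\{z_i:z\in L\text{ is supported on }M\cup\{i\}\}.$$
Fix a step and a target, and let $Y$ be the random history. Since $M$ is independent of $Z$, whenever $Z_i$ is uniform on $\Omega$ we have
$$\operatorname{Ent}\bigl(\mathbb E[f(Z_i)\mid Y]\bigr)=\mathbb E_M\operatorname{Ent}(\Pi_{W_{i,M}(L)}f).\tag{A.3}$$

**Lemma A.2 (two features per order).** *For every code $L$ and order $\pi$, $R_2^\star(P_L,\pi)=H(P_L)/D$.*

**Proof.** The order assigns one masked set $M_i$ to each position. The sets $\{i\}\times(z+W_{i,M_i})$ partition the vocabulary, and each required conditional is uniform on one block. Number the blocks, and let $c(a)$ be the number of the block containing $a$.

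Take $U_a=(c(a),c(a)^2)$ and $b=0$. If the history calls for block $c_*$, put $\phi=\kappa(2c_*,-1)$. Up to a constant, the logits are $-\kappa(c(a)-c_*)^2$. Let $\kappa\to\infty$. ∎

### A.4 From bounded test functions to softmax loss

**Lemma A.3 (softmax lower bound).** *Let $Z$ be uniform on a subset $\Omega$ of the vocabulary with $|\Omega|\ge3$, and let $Y$ be a finite-valued history. Put $\nu=C+2$, fix $0<\eta<1/2$, and let $K=\nu/\eta$. Suppose that*
$$\operatorname{Ent}\bigl(\mathbb E[f(Z)\mid Y]\bigr)\le\theta\quad\text{for all }f:\Omega\to[0,K]\text{ with }\mathbb Ef\le1.$$
*Then every width-$C$ predictor satisfies*
$$-\mathbb E\log q(Z\mid Y)\ge\bigl(1-2\eta-6\sqrt{\nu\theta}\bigr)\log|\Omega|.$$

**Proof: flattening the logit space.** Let $\mathcal E$ be the real span, on $\Omega$, of the columns of $U$, the bias and the constant function. Collect these functions into $u(z)\in\mathbb R^\nu$. We first find $w:\Omega\to[0,1]$ such that
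$$\mathbb Ew\ge1-\eta,\qquad\|f\|_\infty\le K\|f\|_1\quad\text{for all }f\in w\mathcal E.\tag{A.4}$$
Write $\Sigma_w=\mathbb E[w^2uu^{\mathsf T}]$. For $\epsilon>0$, minimize
$$\tfrac12\log\det(\epsilon I+\Sigma_w)-K\,\mathbb E\log w\qquad\text{over }w\in(0,1]^\Omega .$$
A minimizer exists because the objective diverges when any coordinate tends to zero. The derivative in $\log w(z)$ is $(s(z)-K)/|\Omega|$, where
$$s(z)=w(z)^2u(z)^{\mathsf T}(\epsilon I+\Sigma_w)^{-1}u(z).$$
At a minimizer, $s\le K$, with equality wherever $w<1$. Since $\mathbb Es\le\nu$, at most an $\eta$ fraction of points have $w<1$.

For $f=w\langle v,u\rangle$, Cauchy–Schwarz gives $\|f\|_\infty^2\le K(\epsilon|v|^2+\|f\|_2^2)$. Take a limit point of the minimizers as $\epsilon\to0$ and use $\|f\|_2^2\le\|f\|_\infty\|f\|_1$. This proves (A.4).

**One test function.** Put $a_y(f)=\mathbb E[f(Z)\mid Y=y]-\mathbb Ef$. For $x\ge0$ and $0<m\le1$,
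$$\min\{1,(x-m)^2\}\le9(\sqrt x-\sqrt m)^2\le9\bigl(x\log(x/m)-x+m\bigr).$$
For the first inequality, consider $x\le4$ and $x>4$ separately. The second follows from $\log\sqrt{m/x}\le\sqrt{m/x}-1$. Apply the hypothesis to the positive and negative parts of a function in $\mathcal B=\{f\in w\mathcal E:\|f\|_1\le1\}$. This gives
$$\mathbb E\min\{1,a_Y(f)^2\}\le36\theta\qquad(f\in\mathcal B).$$

**All test functions simultaneously.** Let $d_y=\sup_{f\in\mathcal B}|a_y(f)|$. Define a linear map $T:w\mathcal E\to L_2(Y)$ by
$$(Tf)(y)=a_y(f)/\max\{1,d_y\}.$$
For $f\in\mathcal B$ we have $(Tf)(y)^2\le\min\{1,a_y(f)^2\}$, so $\|Tf\|_2^2\le36\theta$. Let $(e_j)$ be an orthonormal basis of the range of $T$, which has at most $\nu$ elements. Then
$$\min\{1,d_y\}^2=\sup_{f\in\mathcal B}(Tf)(y)^2\le36\theta\sum_je_j(y)^2.$$
Hence $\mathbb E\min\{1,d_Y\}\le6\sqrt{\nu\theta}$.

**Passing to the loss.** The function $\ell_y=-\log q(\cdot\mid y)$ is nonnegative and lies in $\mathcal E$. Therefore
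$$\mathbb E[\ell_y(Z)\mid Y=y]\ge\mathbb E[(w\ell_y)(Z)\mid Y=y]\ge(1-\min\{1,d_y\})\,\|w\ell_y\|_1 .$$
Let $\bar w=\mathbb Ew$. The probability vector $w/(\bar w|\Omega|)$ has entropy at least $\log(\bar w|\Omega|)$. Gibbs' inequality gives
$$\|w\ell_y\|_1\ge\bar w\log(\bar w|\Omega|)\ge(1-\eta)\log|\Omega|-\eta\ge(1-2\eta)\log|\Omega|.$$
Average over $y$. ∎

### A.5 A tensor construction of codes

For a code $L\subsetneq F$, let $A:F\to E=F/L$ be the quotient map. Put $E_j=A(F_j)$ and $E_M=\sum_{j\in M}E_j$, and define $F_M$ likewise. We call $(E_j)$ the *arrangement* of $L$.

The code is *$k$-uniform* if any $k$ symbols of a uniform codeword are independent and uniform. Equivalently,
$$E_{[D]\setminus J}=E\qquad\text{whenever }|J|\le k.\tag{A.5}$$

Fix $r\ge1$. The *derived code* $L'$ is the image of
$$\Psi:F^{\otimes(r+1)}\longrightarrow\bigoplus_{l=0}^rE^{\otimes l}\otimes F\otimes E^{\otimes(r-l)},$$
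whose $l$th component is $A^{\otimes l}\otimes\mathrm{id}\otimes A^{\otimes(r-l)}$. Splitting the remaining factor $F$ into its summands divides the target into $D$ symbol spaces
$$F_i'=\bigoplus_{l=0}^rE^{\otimes l}\otimes F_i\otimes E^{\otimes(r-l)}\cong E^{\otimes r}\otimes Q_i,\qquad Q_i=F_i^{\oplus(r+1)}.$$

**Lemma A.4 (derived codes).**

1. *$\rho(L')\le\rho(L)+1/(r+1)$.*
2. *$W_{i,M}(L')\supseteq E_M^{\otimes r}\otimes Q_i$ for $i\notin M$.*
3. *If $L$ is $k$-uniform, so is $L'$.*

**Proof.** Let $e=\dim E$ and $\ell=\dim L$. Extend a basis of $L$ to one of $F$. The map $\Psi$ kills each basis tensor with at least two factors in $L$, so its rank is at most $e^{r+1}+(r+1)\ell e^r$. The target has dimension $(r+1)(e+\ell)e^r$, which proves the first claim.

Apply $\Psi$ to $F_M^{\otimes l}\otimes F_i\otimes F_M^{\otimes(r-l)}$. Component $l$ lies at position $i$ and ranges over $E_M^{\otimes l}\otimes F_i\otimes E_M^{\otimes(r-l)}$. Every other component lies at positions in $M$. Summing over $l$ proves the second claim.

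Finally, let $i\in J$, $|J|\le k$ and $M=[D]\setminus J$. The second claim and (A.5) give $W_{i,M}(L')=F_i'$. Thus symbol $i$ is uniform given the other symbols in $J$. ∎

**Lemma A.5 (tensor bound).** *Let $M\subseteq[D]$ be random, let $W$ be a subspace of a fixed space that may depend on $M$, and let $Q$ be a fixed space. For $r\ge0$,*
$$\sigma(E_M^{\otimes r}\otimes W\otimes Q)\le D^r\bigl(\sigma(E_M)+\sigma(W)\bigr).$$
*In particular, $\sigma(E_M^{\otimes r}\otimes Q)\le D^r\sigma(E_M)$.*

**Proof.** A nonzero functional remains nonzero after a suitable vector of $Q$ is fixed in its last argument. We may therefore omit $Q$. It suffices to prove and iterate
$$\sigma(E_M\otimes W)\le\sigma(E_M)+D\sigma(W).$$
Given $\xi\ne0$, fix $v$ with $\xi(\cdot\otimes v)\ne0$. For each $j$ for which it is possible, fix $x_j\in E_j$ with $\xi(x_j\otimes\cdot)\ne0$. Suppose $\xi$ vanishes on $E_M\otimes W$. If $M$ contains one of these indices $j$, then $\xi(x_j\otimes\cdot)$ vanishes on $W$. Otherwise $\xi(\cdot\otimes v)$ vanishes on $E_M$. A union bound proves the inequality. For the last assertion, take $W$ to be the whole of a one-dimensional space. ∎

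### A.6 An entropy bound with the optimal exponent

Lemma A.1 charges $\|f\|_\infty$, which is of order $C/\eta$ in Lemma A.3. Combining them would require $C^2\sigma\ll1$. The next proposition essentially replaces $\|f\|_\infty$ by $\|f\|_1$. Its extra hypothesis concerns the intersections $E_j\cap E_M$.

**Proposition A.1 (entropy after random masking).** *Fix integers $r,c\ge0$. Let $E_1,\dots,E_D\subseteq E$ satisfy (A.5), with $k<D$. Let $M\subseteq[D]$ be random, and suppose that*

- *$\Pr(M\cap J=\emptyset)\le\delta$ for every $J$ of size $k+1$;*
- *$\sigma(E_j\cap E_M)\le D^c\delta$ for every $j$, with ambient space $E_j$.*

*Then, for every space $Q$ and every $f\ge0$ on $E^{\otimes r}\otimes Q$,*
$$\mathbb E_M\operatorname{Ent}\bigl(\Pi_{E_M^{\otimes r}\otimes Q}f\bigr)\le\alpha_r\|f\|_1+\zeta_r\|f\|_\infty,$$
*where $\alpha_r\le\delta\exp(O(D^{2/3}\log D))$ and $\zeta_r\le\exp(-D^{4/3}+O(D\log D))$. The implied constants depend only on $r$ and $c$.*

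We use a version for functions of the thickness pruning of Raz and McKenzie (1999).

**Lemma A.6 (thick and thin parts).** *Let $(B_j)_{j\in I}$ be finitely many subspaces and let $\tau>1$. Every $h\ge0$ has a decomposition $h=h_0+\sum_{j\in I}h_j$ into nonnegative functions such that, for all $j\in I$,*
$$h_0\le\tau\,\Pi_{B_j}h_0,\qquad\Pi_{B_j}h_j\le\|h\|_\infty/\tau.$$

**Proof.** First let $h$ be the indicator of a set. Whenever the remaining set has positive density at most $1/\tau$ in a coset of some $B_j$, move its points in that coset to part $j$. Each coset is used at most once for each $j$, because it is emptied. This gives the second inequality. The final remainder satisfies the first. For general $h$, decompose the level sets $\{h>s\}$ and integrate over $0\le s<\|h\|_\infty$. ∎

**Proof of Proposition A.1: local terms.** We induct on $r$, starting from $\alpha_0=\zeta_0=0$. Put
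$$\begin{aligned}W&=E_M^{\otimes r}\otimes Q,\\ B_j&=E_j\otimes E^{\otimes(r-1)}\otimes Q,\\ W_j&=(E_j\cap E_M)\otimes E_M^{\otimes(r-1)}\otimes Q\subseteq W\cap B_j .\end{aligned}$$
Define $\Lambda_j(h)=\operatorname{Ent}(\Pi_{W_j}h)-\operatorname{Ent}(\Pi_{B_j}h)$. This is the average, over cosets of $B_j$, of $\operatorname{Ent}(\Pi_{W_j}h)$ computed within the coset. In particular it is nonnegative. By (A.1), every subspace $W'\supseteq W$ satisfies
$$\operatorname{Ent}(\Pi_{W'}h)\le\operatorname{Ent}(\Pi_{W'+B_j}h)+\Lambda_j(h).\tag{A.6}$$

We need two bounds on $\Lambda_j$. By (A.5), a nonzero functional on $E$ is nonzero on at least $k+1$ of the $E_j$, so $\sigma(E_M)\le\delta$. Lemma A.5 then gives $\sigma(W_j)\le2D^{r+c-1}\delta$ within $B_j$. Applying Lemma A.1 on each coset of $B_j$ yields
$$h\le\tau\Pi_{B_j}h\quad\Longrightarrow\quad\mathbb E_M\Lambda_j(h)\le2D^{r+c-1}\tau\delta\|h\|_1.\tag{A.7}$$
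If $j\in M$, then $W_j=E_j\otimes E_M^{\otimes(r-1)}\otimes Q$. Apply the induction hypothesis on each coset of $B_j$, with $E_j\otimes Q$ in place of $Q$. For every $h\ge0$ this gives
$$\mathbb E_M\bigl[\mathbf 1_{j\in M}\Lambda_j(h)\bigr]\le\alpha_{r-1}\|h\|_1+\zeta_{r-1}\|h\|_\infty.\tag{A.8}$$

**A decomposition tree.** Let $t_0=\lceil D^{2/3}\rceil$ and $\tau=e^{t_0}$. We build a tree that does not depend on $M$. Its nodes have labels $(h,J,t)$, and its root is $(f,\emptyset,0)$. A node is a leaf if $|J|=k+1$ or $t=t_0$. At any other node, apply Lemma A.6 with $I=[D]\setminus J$. For each $j\in I$, create

- a *hit child* $(\Pi_{B_j}h_j,\ J,\ t+1)$;
- a *miss child* $(h_j,\ J\cup\{j\},\ t)$.

Given $M$, declare the root active. For each $j$ at an active internal node, activate the hit child if $j\in M$ and the miss child otherwise. Every active node has $J\cap M=\emptyset$. Every node has $\|h\|_\infty\le\tau^{-t}\|f\|_\infty$.

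At an internal node, the spaces $B_j$ with $j\notin J$ span the whole space, by (A.5). Adding them one at a time in (A.6) gives
$$\operatorname{Ent}(\Pi_Wh_0)\le\sum_{j\notin J}\Lambda_j(h_0).$$
Since $\Pi_{W+B_j}=\Pi_W\Pi_{B_j}$, inequality (A.6) also gives
$$\operatorname{Ent}(\Pi_Wh_j)\le\operatorname{Ent}(\Pi_W\Pi_{B_j}h_j)+\Lambda_j(h_j),$$
which we use when $j\in M$. By subadditivity, every active internal node satisfies
$$\operatorname{Ent}(\Pi_Wh)\le\sum_{j\notin J}\bigl(\Lambda_j(h_0)+\mathbf 1_{j\in M}\Lambda_j(h_j)\bigr)+\sum_{h'\text{ active child}}\operatorname{Ent}(\Pi_Wh').\tag{A.9}$$

**The contribution of one node.** Expand (A.9) from the root and take expectations. At internal nodes we may drop the indicator of being active, because all terms are nonnegative. By (A.7) and (A.8), an internal node contributes at most
$$(2D^{r+c}\tau\delta+\alpha_{r-1})\|h\|_1+D\zeta_{r-1}\|f\|_\infty.$$
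A leaf with $t=t_0$ contributes at most $\|h\|_\infty\le e^{-t_0^2}\|f\|_\infty$, by Lemma A.1.

A leaf with $|J|=k+1$ is active with probability at most $\delta$. For $h\ne0$,
$$\operatorname{Ent}(\Pi_Wh)\le\|h\|_1\log\frac{\|h\|_\infty}{\|h\|_1}\le t_0^2\|h\|_1+e^{-t_0^2}\|h\|_\infty .$$
Such a leaf therefore contributes at most $\delta t_0^2\|h\|_1+e^{-t_0^2}\|f\|_\infty$.

**Summing over the tree.** The depth is at most $2D$, so there are at most $(2D)^{2D+1}$ nodes. Associate with each node its word of hits and misses, forgetting the indices $j$. The children of either type have total $L_1$ norm at most that of their parent. Hence all nodes with a given word have total $L_1$ norm at most $\|f\|_1$. Each word has at most $t_0$ hits, so there are at most $(2D+1)^{t_0+1}$ words. We may therefore take
$$\begin{aligned}\alpha_r&=(2D+1)^{t_0+1}\bigl(\alpha_{r-1}+2D^{r+c}\tau\delta+t_0^2\delta\bigr),\\ \zeta_r&=(2D)^{2D+1}\bigl(D\zeta_{r-1}+e^{-t_0^2}\bigr).\end{aligned}$$
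For fixed $r$, these satisfy the stated bounds. ∎

### A.7 The matching lower bound

**Theorem A.2 (separation with all orders optimal).** *Fix $g\in(0,1)$, $0\le\beta<\gamma(g)$ and $\varepsilon>0$. For all sufficiently large $D$, there is a distribution $P$, with $\log V$ polynomial in $D$, such that*
$$\begin{aligned}R_2^\star(P,\pi)&=\frac{H(P)}D\le\Bigl(\frac{1-g}2+\varepsilon\Bigr)\log V&&\text{for every }\pi,\\ R^\star_{\mathrm{AO},C}(P)&\ge\Bigl(\frac{1+g}2-\varepsilon\Bigr)\log V&&\text{for every }C\le e^{\beta D}.\end{aligned}$$

**Proof: construction and fixed orders.** Put $k=\lceil(1-g)D/2\rceil$, so that $2k\le n$ for large $D$. Fix $r\ge2$ with $2/(r+1)<\varepsilon/2$. Let $L_0$ be a Reed–Solomon code of length $D$ and dimension $k$ over a prime field of size between $D$ and $2D$. It is $k$-uniform by polynomial interpolation. Set
$$L_1=L_0',\qquad L_2=L_1',\qquad P=P_{L_2}.$$
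By Lemma A.4, $\rho(L_1)<1$, both derived codes are $k$-uniform, and $\rho(L_2)\le k/D+2/(r+1)$. Lemma A.2 gives the first assertion.

The symbol space $\Omega$ of $L_2$ has dimension between $D-k$ and $D^{O(r^2)}$. In particular, $\log V=(1+o(1))\log|\Omega|$.

**The masking probability.** Fix a target $i$ and a step with $|M|\ge k$. Every set $J$ of size $k+1$ has at least $k$ elements other than $i$. Thus
$$\Pr(M\cap J=\emptyset)\le\delta:=\frac{\binom{n-k}k}{\binom nk}=\frac{\binom{2(n-k)}{n-2k}}{\binom{2(n-k)}{n-k}}=e^{-(\gamma(g)+o(1))D}.$$
The last equality is Stirling's formula. This ratio is the one in (A.2), with $d=n-2k$ and $s=n-k$, where its denominator is largest.

**The intersection hypothesis.** Let $(E_j^0)$ be the arrangement of $L_0$. Let $(E_j)$ be that of $L_1$, with quotient map $A$. As before, $k$-uniformity gives $\sigma(E_M^0)\le\delta$.

If $j\notin M$ and $z\in L_1$ is supported on $M\cup\{j\}$, then $Az_j=-\sum_{l\in M}Az_l\in E_M$. Lemma A.4 therefore gives
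$$E_j\cap E_M\supseteq A\bigl((E^0_M)^{\otimes r}\otimes Q_j\bigr).$$
This inclusion also holds for $j\in M$, when the left side is $E_j$. A nonzero functional on $E_j$ pulls back under $A$ to a nonzero functional on the $j$th symbol space of $L_1$. Lemma A.5 now gives $\sigma(E_j\cap E_M)\le D^r\delta$. Proposition A.1 applies to $(E_j)$ with $c=r$.

**The any-order risk.** By Lemma A.4, $\Omega=E^{\otimes r}\otimes Q$ for a fixed space $Q$, and $W_{i,M}(L_2)\supseteq E_M^{\otimes r}\otimes Q$. Take $\eta=1/D$ in Lemma A.3, so that $K=(C+2)D=e^{O(D)}$. By (A.3) and Proposition A.1, its hypothesis holds with
$$\theta=\alpha_r+\zeta_rK\le e^{-(\gamma(g)-o(1))D}.$$
Since $\beta<\gamma(g)$, we have $(C+2)\theta\to0$. The loss is therefore at least $(1-o(1))\log V$, uniformly over targets and steps with $|M|\ge k$. There are $D-k$ such steps, and the other losses are nonnegative. ∎

**Theorem A.3 (the price of sharing).** *Let $C_D$ be positive integers with $(\log C_D)/D\to\beta\in[0,\infty)$. Then*
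$$\lim_{D\to\infty}G(D,C_D)=\gamma^{-1}\bigl(\min\{\beta,\log2\}\bigr).$$
*The same holds when the supremum defining $G$ is restricted to strictly positive distributions.*

**Proof.** Call the right side $g_*$. We have $0\le G\le1$, by the uniform distribution and the uniform predictor. If $g_*<g\le1$, then $\gamma(g)<\beta$, and Theorem A.1 gives $\limsup G\le g$. If $0<g<g_*$, apply Theorem A.2 with an exponent strictly between $\beta$ and $\gamma(g)$ to obtain $\liminf G\ge g$.

For the last assertion, let $P_\epsilon=(1-\epsilon)P+\epsilon\,\mathrm{Unif}$. The risk of each predictor is finite, nonnegative and linear in the data distribution. Hence
$$R^\star_{\mathrm{AO},C}(P_\epsilon)\ge(1-\epsilon)R^\star_{\mathrm{AO},C}(P),\qquad\limsup_{\epsilon\to0}R_2^\star(P_\epsilon,\pi)\le R_2^\star(P,\pi).$$
Restricting to positive distributions thus leaves $G$ unchanged. ∎

### A.8 Two further separations

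**Theorem A.4 (width polynomial in the vocabulary).** *For every $\varepsilon\in(0,1/2)$ there are $c>0$ and distributions $P$, with $V\to\infty$ and $D=\Theta_\varepsilon(\log V)$, such that*
$$R_2^\star(P,\pi)=H(P)/D\le\varepsilon\log V\ \text{ for all }\pi,\qquad R^\star_{\mathrm{AO},C}(P)\ge(1-2\varepsilon)\log V\ \text{ for all }C\le V^c.$$

**Proof.** Let $v=\lceil2/\varepsilon\rceil$ and let $p>v$ be a large prime. The $D=vp$ positions are the points of $[v]\times\mathbb F_p$. Put an independent fair bit on each of the $p^2$ lines $\{(x,ax+b):x\in[v]\}$. Each point lies on $p$ lines, which are otherwise disjoint.

By the Gilbert–Varshamov bound, there is a binary $\lceil p/2\rceil\times p$ matrix $\Phi$ in which every nontrivial combination of rows has weight at least $p/10$. Let $Z_i$ be $\Phi$ times the vector of bits on the lines through $i$. This defines a binary linear code $L$ with uniform symbols. Take $P=P_L$, so $V=vp\,2^{\lceil p/2\rceil}$. Its entropy per variable is at most $(p/v)\log2\le\varepsilon\log V$, and Lemma A.2 applies.

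The space $W_{i,M}$ contains the column of $\Phi$ for every line through $i$ that lies in $M\cup\{i\}$. A nonzero functional is nonzero on at least $p/10$ columns.

Fix $m=|M|\ge\varepsilon D$. If the positions other than $i$ are masked independently with probability $m/n$, the chance that none of the corresponding lines lies in $M\cup\{i\}$ is at most $(1-\varepsilon^{v-1})^{p/10}$. This independent mask has size exactly $m$ with probability at least $1/D$, since $m$ is a mode. Conditioning on that size gives
$$\sigma(W_{i,M})\le D(1-\varepsilon^{v-1})^{p/10}\le V^{-3c}$$
for some $c=c(\varepsilon)>0$ and all large $p$.

By (A.3) and Lemma A.1, Lemma A.3 applies with $\eta=1/D$ and $\theta=(C+2)DV^{-3c}$. For $C\le V^c$, each of these steps has loss at least $(1-o(1))\log V$. They form a $1-\varepsilon-o(1)$ fraction of all steps. ∎

**Theorem A.5 (exact representation with full support).** *For $D\ge2$ and $V>2^{D-1}$, there is a strictly positive $P$ that is represented exactly, in each order, by a width-two predictor. Nevertheless, $R^\star_{\mathrm{AO},C}(P)>H(P)/D$ for every $C<2^{D-1}$.*

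**Proof.** For $j<D$, let $\mu_j$ give symbol $1$ probability equal to the reciprocal of the $j$th prime, and give the other symbols equal probabilities. The $N=2^{D-1}$ products $\omega_M=\prod_{j\in M}\mu_j(1)$, for $M\subseteq[D-1]$, are distinct. Define
$$P(x)\propto\bigl(1+x_D\,\mathbf 1[x_1=\dots=x_{D-1}=1]\bigr)\prod_{j<D}\mu_j(x_j).$$
For $j<D$, every conditional of $X_j$ is constant on $\{2,\dots,V\}$. The conditional of $X_D$ is uniform if a revealed symbol differs from $1$. Otherwise it is proportional to $a\mapsto1+a\omega_M$. A fixed order has only one masked set $M$ for target $D$, so the features $\mathbf 1[a=1]$ and $\log(1+a\omega_M)$ suffice.

The lower bound follows the Rolle and rank arguments of Yang et al. (2026, Appendix A.2). If $z\ne0$, the derivative of $a\mapsto z_*+\sum_Mz_M\log(1+a\omega_M)$ is $\sum_Mz_M/(a+1/\omega_M)$. This is a nonzero rational function with at most $N-1$ zeros. The original function therefore has at most $N$ positive zeros. Since $V>N$, the $N$ logarithms are linearly independent on $[V]$ modulo constants.

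The uniform conditional also occurs. Thus differences of the true log-conditionals span at least $N$ dimensions modulo constants, whereas those of a width-$C$ predictor span at most $C$. If the excess any-order risk tended to zero, the predictions would converge to the true positive conditionals on every history. Rank cannot increase in a limit, so $C\ge N$. ∎

## B Extended Related Work

**Capacity in any-order models.** Shih et al. (2022) observe that any-order models represent redundant conditionals, and improve likelihoods by training on fewer of them. Shi et al. (2026) compare fresh and fixed random orders experimentally. They find that order diversity can improve generalization on images. That is a finite-sample effect, whereas our risks are population infima. We know of no earlier bound that isolates the sharing term.

**The softmax bottleneck.** Yang et al. (2018) identify the rank constraint on log-probabilities. Ganea et al. (2019) relate it to Frobenius error and maximum entropy. Zucchet et al. (2026) determine the dimension needed to represent all uniform distributions with a given support size. These results concern freely specified tables of conditionals. Our conditionals must come from one joint distribution, in which every variable is both target and context and every order is easy.

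**Proof techniques.** The random covering in Theorem A.1 and the parabola embedding in Lemma A.2 are standard devices. The reweighting in Lemma A.3 is a variant of the changes of density and position of Lewis (1978) and Forster (2002), followed by a leverage-score estimate. Related obstructions to low-dimensional approximation appear in Malykhin (2024). The hypothesis of Lemma A.3 is an entropy form of the sampling property of extractors (Zuckerman, 1997).

The derived code is inspired by determinant codes and their multilinear description (Elyasi and Mohajer, 2016; Duursma et al., 2020). Proposition A.1 combines the pruning of Raz and McKenzie (1999) with a count of query sequences having few hits, in the style of Kleitman and Winston (1982).
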